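# Complete Equivariant GNNs of Bounded Feature Width and Depth via All-Pairs Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Completeness proofs for equivariant Graph Neural Networks (GNNs) usually store the whole geometric graph in one feature vector, whose dimension must grow with the number of nodes $N$. We prove that this growth is unnecessary when all pairs of nodes exchange messages. Consider any compact set of geometric graphs in $\mathbb R^3$ with distinct node positions, steerable node features and arbitrary adjacency with finitely many edge labels. Every continuous equivariant function on it can be approximated uniformly by an equivariant GNN whose feature width and depth depend only on the input and output dimensions of a single node. This covers symmetric graphs, node-level outputs, and every degree and parity. The width counts all scalar and steerable coordinates, but not the internal size of the message and update functions. On asymmetric graphs we also obtain an exact superposition formula with a target-independent encoder. Size-independent bounds fail if all-pairs messages are replaced by edge messages and global virtual nodes, or if all edges carry arbitrary real features.

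## 1 Introduction

An equivariant GNN is *complete* if it can approximate every continuous equivariant function of a geometric graph. Cen et al. [1] reduce completeness to two components: a canonical form, which identifies the graph, and a full-rank steerable basis set. Their efficient construction uses virtual nodes and applies to asymmetric graphs. Their complexity analysis leaves out the dimension of the canonical form.

That dimension cannot stay fixed. Graphs with $N$ nodes have at least $3N-6$ degrees of freedom, so a continuous canonical form needs at least that many channels. Other completeness theorems also use a number of channels linear in $N$ [3, 4]. Practical models, however, keep the same width and depth for five nodes and for thousands. This raises a basic question: *can an equivariant GNN of fixed feature width and fixed depth be complete for every graph size?*

We answer yes, for all-pairs message passing on compact sets of graphs with distinct positions and finitely many edge labels (Theorem 1). No single node stores a canonical form. Instead, each node rounds the graph to a few grids attached to its own reference frames, and records each result in one scalar. Rounding cannot be continuous everywhere, so some nodes fail. The work lies in proving that they never all fail, even when symmetry makes nodes indistinguishable or leaves them without a frame.

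For asymmetric graphs we then prove an exact formula of Kolmogorov–Arnold type (Theorem 2). It realizes the dynamic expansion of [1] with a bounded number of local virtual nodes per node. For graph-level targets, each learned weight is a continuous function of a single scalar.

## 2 Related Work

**Completeness of equivariant GNNs.** Dym and Maron [2] prove universality with unbounded tensor degree. Hordan et al. [3] use $6N+1$ features per pair of nodes. The closest result is that of Dym, Amir, Dang and Morris [4]. Their all-pairs architecture is universal for invariant functions of point clouds with $d$ scalar attributes, using $2N(d+3)+1$ heads. They leave equivariant targets to future work. We remove the dependence on $N$, and treat equivariant targets and adjacency matrices. Their result has two advantages that ours lacks: it needs only scalar and vector features, and it allows coincident points.

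**Feature dimension and superpositions.** Universal Deep Sets and Janossy pooling of fixed arity need a latent dimension that grows with $N$ [5, 6]. Without rotation symmetry, transformers are universal at fixed width if the depth may grow [7]. Our shifted grids descend from Kolmogorov's theorem [8], and the category argument for Theorem 2 follows Kahane [9]. Superpositions with geometric symmetries are also studied in [10].

**Tools.** Weighted frames come from [11, 12]. Our counting of generic parameters is a variant of the argument in [13]. We also use Yao's cones [14], closest pairs as in congruence testing [15], and a degree-zero equivariant self-map of $S^4$, an idea due to Floyd (see [16]). The lower bounds use a standard information-transfer argument in the spirit of [5, 6, 19].

## 3 Method

Section 3.1 fixes the setting, and Section 3.2 states the main results. Section 3.3 presents the components of the construction, and Section 3.4 describes the resulting layers. All proofs are in Appendix A.

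### 3.1 Preliminaries

**Geometric graph.** A *representation* is a finite-dimensional orthogonal representation of $\mathrm O(3)$. Fix one, $U$, for node features. A geometric graph is $\mathcal G=(z_1,\dots,z_N;A)$, where $z_i=(x_i,h_i)\in E:=\mathbb R^3\oplus U$. The positions $x_i$ are pairwise distinct and centered, which takes care of translations. The matrix $A$ is symmetric, with entries in $\{0,\dots,r\}$.

A *domain* $\mathcal X$ is a compact set of such graphs, with fixed $N$ and $r$, that is closed under $\mathrm O(3)$ and relabeling. A *symmetry* of $\mathcal G$ is an element of $\mathrm O(3)$ that maps $\mathcal G$ to a relabeling of itself. The graph is *asymmetric* if its only symmetry is the identity.

**Equivariance.** A *feature*, or *target*, with values in a representation $Y$ is a continuous map $f:\mathcal X\to Y^N$ that commutes with $\mathrm O(3)$ and relabeling. It is *graph-level* if $f_i$ does not depend on $i$.

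**Networks.** A network starts from $s_i=z_i$ and applies layers

$$s_i\leftarrow\upsilon\Big(s_i,\ \sum_{j=1}^N\mu(s_i,s_j,A_{ij})\Big),\tag{1}$$

where $\mu$ and $\upsilon$ are continuous equivariant maps between representations. Its *depth* is the number of layers. Its *width* is the largest real dimension of a state or message. The width therefore bounds scalar channels, steerable channels and degrees together.

### 3.2 Rethinking completeness: a perspective based on feature width

**Theorem 1 (Completeness at Bounded Size).** *There are $W$ and $L$, depending only on $\dim U$ and $\dim Y$, with the following property. For every $N$ and $r$, every domain $\mathcal X$, every target $f:\mathcal X\to Y^N$ and every $\varepsilon>0$, some network of width at most $W$ and depth at most $L$ approximates $f$ within $\varepsilon$ on $\mathcal X$.*

**Theorem 2 (Exact Dynamic Expansion).** *Let $\mathcal X$ be a domain of asymmetric graphs. There is a network that gives each node $j$ and each $c\le C$ an invariant weight $\omega_{jc}\in[0,1]$, an invariant scalar $q_{jc}$, and three vectors. Where $\omega_{jc}>0$, the vectors are independent, with Gram–Schmidt frame $F_{jc}$. Every target, in every representation $Y$, equals*

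$$f_i(\mathcal G)=\sum_{j=1}^N\sum_{c=1}^C\omega_{jc}\,F_{jc}\cdot\Phi\big(q_{jc},F_{jc}^{-1}x_i\big)\tag{2}$$

*for some continuous $\Phi:\mathbb R\times\mathbb R^3\to Y$. For graph-level targets, $\Phi$ can be taken to depend on $q_{jc}$ alone. The network does not depend on $f$ or $Y$. Its width, its depth and $C$ are bounded in terms of $\dim U$.*

Both the all-pairs messages and the finiteness of the label set matter.

**Proposition 3 (Two Obstructions).** *There is $c_0>0$ such that the following holds for large $N$. In each setting below, some scalar graph-level target on a compact set of asymmetric graphs forces error at least $1$ whenever width times depth is at most $c_0N$.*

1. *Messages travel only along edges, and each layer may also broadcast a pooled message $\sum_j\nu(s_j)$, as global virtual nodes do.*
2. *The layers are as in (1), but the $A_{ij}$ range over a real interval.*

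### 3.3 Reaching completeness: a distributed canonical form

From now on, *bounded* sizes are bounded in terms of $\dim U$ and $\dim Y$ alone. In intermediate statements, the bounds in the conclusion depend only on those in the hypotheses.

A feature is **attainable** if it is a uniform limit of networks of bounded width and depth.

A graph-level feature $D$, of any dimension, is **readable** if $g(D,s_i)$ is attainable for every attainable $s$ and every continuous equivariant $g$ of bounded output dimension. The bounds must not depend on $g$. Nodes can thus evaluate functions of $D$ without storing it.

For a multiset $Z$ of $n$ vectors, the power sums

$$\Pi(Z)=\sum_{z\in Z}(z,z^{\otimes2},\dots,z^{\otimes n})$$

determine $Z$. A **token family** gives each node a multiset $\tau_i$ of boundedly many vectors of bounded dimension, padded with zeros to a common size. It is attainable if $\Pi(\tau_i)$ is.

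A **framed token** has the form $\xi=w\,(1,F,y)$, where $w\ge0$, $F\in\mathrm O(3)$, and $y$ is steerable. The group acts on $F$ from the left. The token is *active* if $w>0$. Framed tokens serve as unordered local virtual nodes.

**Proposition 4 (Reading Frames).** *If $\Xi$ is the union over all nodes of an attainable family of framed tokens, then $\Pi(\Xi)$ is readable.*

Let $V_l$ denote the harmonic polynomials of degree $l$.

**Proposition 5 (Global Axes).** *For $N\ge2$ there is an attainable graph-level feature $T\in V_6^{\oplus6}\oplus V_2$ that depends only on the positions and vanishes nowhere. It determines, continuously and equivariantly, a multiset $\mathcal U$ of $76$ vectors in $\mathbb R^3$ that are not all zero.*

**Proposition 6 (Absorbing Edges).** *For $N\ge2$ there is an attainable feature $\lambda$ such that $(z_i,\lambda_i)_{i=1}^N$ determines $A$.*

These results reduce Theorem 1 to two cases. Away from rotational symmetries of high order, some node can round the whole graph. Near such symmetries, nodes on and off the axis round their own parts, and a majority argument combines the results.

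### 3.4 Implementation of complete models

There are finitely many representations of bounded dimension, so one list of hidden representations serves all $N$. Continuous equivariant maps are locally uniform limits of equivariant polynomials. By Hilbert's finiteness theorem, these form a finitely generated module over a finitely generated ring of invariants.

In Theorem 1, each $\mu$ and $\upsilon$ can therefore be taken in the dynamic form $\sum_c w_cv_c$ of [1]. The $v_c$ are a fixed finite list of equivariant polynomials. The $w_c$ are MLPs applied to a fixed finite list of invariants and, in messages, to the edge label. Only these MLPs depend on $N$, $\mathcal X$, $f$ and $\varepsilon$.

## 4 Conclusion

For graphs with distinct positions and finitely many edge labels, completeness needs only boundedly many real numbers per node and boundedly many rounds of all-pairs messages. The linear dimension of a canonical form is a cost of storing it in one place. Distributing it also gives completeness on symmetric graphs without a global full-rank basis set.

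## 5 Limitations

The results concern expressivity, and we report no experiments. The bounds on width and hidden degree are large and have not been optimized. We do not bound MLP size, numerical precision or Lipschitz constants, and we do not approximate derivatives. Exact representation is proved only for asymmetric graphs. We do not settle the conjecture of [1] on basis sets built by spherical scalarization.

## A Theoretical Analysis and Proofs

### A.1 Detailed preliminaries

For $N=1$, one layer computes any target, so assume $N\ge2$. Let $\sigma>0$ be a lower bound on the distance between nodes on $\mathcal X$, and write $t_+=\max(t,0)$. We use orthonormal bases in which representation matrices are polynomials, with algebraic coefficients, in the entries of the group element.

We repeatedly use **factorization**. Let $a,b$ be continuous equivariant maps from a compact space into representations, and suppose $a$ determines $b$. Then $b=\beta\circ a$ for a continuous equivariant $\beta$ defined on the whole representation. Indeed, $a$ is a quotient map onto its image, and the induced map extends by Tietze's theorem and group averaging. In particular, a layer need only be specified on the compact set where it is used.

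**Lemma 1 (Closure).**

1. *Attainable features are closed under concatenation, layers of bounded width, and uniform limits with common bounds. Attainability and readability pass to closed invariant subsets.*
2. *Let $\chi:\mathcal X\to[0,1]$ be invariant and attainable. If $s$ is attainable on $\operatorname{supp}\chi$ and $s'$ on $\operatorname{supp}(1-\chi)$, then $\chi s+(1-\chi)s'$ is attainable.*
3. *For attainable $s$, invariant $\mu$ and bounded $k\le N$, the $k$th largest of the numbers $\mu(s_i,s_j)$, $j\le N$, is attainable.*
4. *To each token $b$ of node $i$ in an attainable family, one may append $m_b=\sum_j\mu(b,s_j,A_{ij})$ for attainable $s$, or $g(D,b)$ for readable $D$. The appended values must have bounded dimension.*

*Proof.* Networks are defined everywhere and are uniformly continuous on compact sets, which gives (1). For (2), first fix networks approximating $s$ and $s'$, and then approximate $\chi$.

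For (3), shift the numbers so that $y_j\ge1$. Let $e_k$ be the elementary symmetric polynomial. As $t\to\infty$, the quantity $e_k(y_1^t,\dots,y_N^t)^{1/t}$ tends uniformly to the product of the $k$ largest $y_j$. It is a function of $k$ power sums. Divide by the corresponding quantity for $k-1$.

For (4), let $\operatorname{mon}(b)$ list the tensor powers of $b$ of orders $0,\dots,|\tau_i|$. By factorization, one layer gives node $i$ the sum $\sum_{b\in\tau_i}\operatorname{mon}(b)\otimes m_b$. Equal tokens of a node have equal $m_b$, and polynomials of degree at most $|\tau_i|$ interpolate on $\tau_i$. So this sum and $\tau_i$ determine the enlarged multiset, and factorization applies again. In the second case, the new power sums are a function of $(D,\Pi(\tau_i))$. ∎

In (4), $s_j$ may contain $\Pi(\tau_j)$. Tokens can therefore sum messages from all tokens.

### A.2 Generic shifts and grid codes

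All fields below are subfields of $\mathbb R$, enlarged to contain every real number algebraic over them. Polynomials $P_1,\dots,P_C$ are *generic* if all their coefficients are algebraically independent over $\mathbb Q$. Their degree may depend on $N$, and is taken large enough for interpolation at the points considered.

**Lemma 2 (Counting).** *Let $\mathbb K$ have transcendence degree $\tau$, and let $e_1,\dots,e_n$ be distinct points with coordinates in $\mathbb K$. At most $\tau$ linearly independent $\mathbb K$-linear forms in the numbers $P_c(e_a)$ take values in $\mathbb K$.*

*Proof.* By interpolation, $t$ such forms are independent forms in the $k$ coefficients. Complete them to a basis. The coefficients then have transcendence degree at most $k-t$ over $\mathbb K$. Hence $k\le\tau+k-t$. ∎

Fix a rational mesh $\delta>0$. The *margin* of a shift $\theta\in\mathbb R$ for a multiset $Z$ is the distance between $\theta+\delta\mathbb Z$ and the set of all coordinates of members of $Z$.

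**Lemma 3 (Grid Code).** *Let $Z$ consist of $n$ vectors in a fixed ball, and let $\theta$ lie in a fixed compact interval. For every $\eta>0$ there are continuous functions $\psi,\beta,\operatorname{dec}$ such that the scalars*

$$q=\sum_{z\in Z}\psi(\theta,z),\qquad\omega=\Big(1-\sum_{z\in Z}\beta(\theta,z)\Big)_+$$

*have two properties. If the margin is at least $\eta$, then $\omega=1$. If $\omega>0$, then $\operatorname{dec}(\theta,q)$ differs from $\Pi(Z)$ by an amount that tends uniformly to zero with $\delta$.*

*Proof.* Take $\beta\in[0,1]$ equal to $1$ when $z$ has margin at most $\eta/2$, and to $0$ when it has margin at least $\eta$. Number the finitely many possible cell indices $\lfloor(z-\theta\mathbf 1)/\delta\rfloor$ by $k=0,1,\dots$. On cell $k$, set $\psi=(n+1)^k$ wherever the margin is at least $\eta/2$, and extend continuously.

If $\omega>0$, the integer $q$ gives the number of points in each cell. Let $\operatorname{dec}(\theta,q)$ be the power sums of the corresponding cell centers. Interpolate between the finitely many values of $q$. ∎

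A **slot** is a framed token $w(1,F,\theta)$ with scalar $\theta$. Its margin and code for $Z$ are those of $\theta$ for $F^{-1}Z$. It is **clear** for $Z$ if $\theta$ lies outside the field generated by the coordinates of $F^{-1}Z$. A clear slot has positive margin for every rational mesh.

**Lemma 4 (Reading).**

1. *Suppose that for every $\gamma>0$ there is an attainable token family, with bounds independent of $\gamma$, together with a continuous invariant trust $t(b)\ge0$ and a continuous equivariant estimate $\hat D(b)$. Suppose that on every graph some trust is positive, and that $t(b)>0$ implies $|\hat D(b)-D|\le\gamma$. Then $D$ is readable.*
2. *Let $Z$ be the union of an attainable token family. If an attainable family of slots contains an active clear slot on every graph, then $\Pi(Z)$ is readable.*

*Proof.* For (1), one layer computes

$$\frac{\sum_b t(b)\,g(\hat D(b),s_i)}{\sum_b t(b)}.$$

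The denominator is bounded away from zero by compactness. The ratio tends uniformly to $g(D,s_i)$ as $\gamma\to0$. The large vector $\hat D(b)$ occurs only inside the message function.

For (2), fix $\delta$. The maximum over slots of $\min(w,\text{margin})$ is continuous and positive, so it is at least some $\eta>0$. Append the code $(q,\omega)$ to the slots with $w\ge\eta/2$. Apply (1) with trust $(w-\eta/2)_+\,\omega$ and estimate $F\operatorname{dec}(\theta,q)$. ∎

### A.3 Reading frames: proof of Proposition 4

Where the total weight is small, $\Pi(\Xi)$ is close to zero. By Lemma 1(2), we may therefore restrict to a closed set on which some token is always active.

For generic polynomials $P_c$, give each active token $b$ the slots $w_b(1,F_b,\theta_{bc})$, where

$$\theta_{bc}=\sum_tP_c(F_b^{-1}\xi_b,F_b^{-1}\xi_t),\qquad c\le C.$$

The factor $w_b$ makes these slots continuous, and they are attainable by Lemma 1(4).

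Fix a graph. The *view* of $b$ is the counting measure of the points $(F_b^{-1}\xi_b,F_b^{-1}\xi_t)$. Let $R\ge1$ be the dimension of the span of the views. Let $\mathbb K$ be generated by all $F_b^{-1}\xi_b$ and $F_b^{-1}F_t$ with $b,t$ active. It contains the coordinates of every view. We claim that

$$\operatorname{trdeg}\mathbb K\le(\dim\xi+3\kappa)R\tag{3}$$

for an absolute constant $\kappa$.

Views with different $F_b^{-1}\xi_b$ have disjoint supports. So this vector takes at most $R$ values.

Next, partition $\mathbb R^{3\times3}\setminus\{0\}$ into $\kappa$ cones, within each of which all angles are less than $60^\circ$. Order $\mathrm O(3)$ by Frobenius distance to $I$, breaking ties by a fixed total order. For each $b$ and each cone, *select* the least $F_b^{-1}F_t$ such that $F_b^{-1}F_t-I$ lies in the cone, if there is one.

The counting measure of these relative frames within a cone is a linear image of the view. Measures with distinct least support elements are linearly independent. Hence at most $\kappa R$ distinct matrices are selected.

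Suppose $F_b\ne F_{t'}$, and let $t$ be the selection of $b$ in the cone containing $F_b^{-1}F_{t'}-I$. If nonzero $v,v'$ lie in one cone and $|v|\le|v'|$, then $|v'-v|<|v'|$. Therefore $\|F_t-F_{t'}\|<\|F_b-F_{t'}\|$. By induction on this distance, every $F_b^{-1}F_{t'}$ is a product of selected matrices. Each has transcendence degree at most $3$, which proves (3).

If no slot were clear, all $\theta_{bc}$ would lie in $\mathbb K$. This gives $CR$ independent forms in Lemma 2, which is impossible for $C>\dim\xi+3\kappa$. Lemma 4(2) finishes the proof. ∎

### A.4 Construction of global axes: proof of Proposition 5

**Step 1: readable data that are never rotation invariant.** Put

$$a_i=\big(|x_i|-\max_j|x_j|+\sigma/4\big)_+,\qquad Q=\sum_ia_ix_ix_i^\top.$$

Nodes with $a_i>0$ are nonzero and lie on distinct rays. Define scores

$$y_{ij}=\min(a_i,a_j)\big(1+\cos\angle(x_i,x_j)\big)\quad(i\ne j),\qquad y_{ii}=0,$$

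with value zero when the minimum vanishes. A positive score implies that $x_i,x_j$ are linearly independent.

Let $w_{ij}$ be the positive part of $y_{ij}$ minus the sixth largest score in row $i$, taken to be zero if $N<6$. For each of the at most five $j$ with $w_{ij}>0$, give node $i$ the two tokens $w_{ij}(1,F)$ whose first two columns orthonormalize $x_i,x_j$. This family is attainable by Lemma 1. Call its union $\Xi_0$.

Suppose some score is positive. Among the endpoints of pairs of maximal score, choose $i$ with least $a_i$. All its maximal partners have $a_j\ge a_i$, so they make the same angle $\vartheta\in(0,\pi)$ with $x_i$. By maximality, their mutual angles are at least $\vartheta$. Their azimuth differences $\phi$ about $x_i$ thus satisfy

$$\cos\phi\le\frac{\cos\vartheta}{1+\cos\vartheta}<\frac12.$$

There are at most five such partners, so node $i$ has an active token.

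If all scores vanish, $Q$ has rank one. In both cases, the readable feature $(\Pi(\Xi_0),Q)$ is not fixed by $\mathrm{SO}(3)$.

**Step 2: a nonvanishing tensor.** Let $P$ be the range of this feature modulo inversion. It is a compact $\mathrm{SO}(3)$-space, and it has no fixed point because $\mathrm{SO}(3)$ is connected. Inversion acts trivially on $V_2$ and $V_6$. By readability, it suffices to construct a nowhere-zero equivariant map $T$ on $P$.

The proper closed subgroups of $\mathrm{SO}(3)$ fall into seven types, which we treat in this order:

1. icosahedral;
2. octahedral;
3. tetrahedral;
4. groups with a unique axis of order at least three;
5. $D_2$;
6. $C_2$;
7. trivial.

For each type we construct one component. At each stage we work on the compact zero set $P'$ of the previous components, which contains no point of an earlier type.

The points of the current type are closed in $P'$. Indeed, limits can only enlarge a stabilizer up to conjugacy, and a group of type 4 contains a rotation with angle in $[\pi/3,2\pi/3]$.

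For type 4, assign the unit zonal harmonic in $V_6$ about the axis. For types 1, 2, 3, 5 and 6, fix a representative $H$. Its normalizer is icosahedral, octahedral or $\mathrm O(2)$, and so fixes a nonzero $w\in V_6$. Assign $gw$ to points with stabilizer $gHg^{-1}$. These equivariant maps have closed graphs and values in a sphere, so they are continuous. Extend them equivariantly to $P$.

Finally, suppose the action on $P'$ is free. View $S^4\subset V_2$ as the unit traceless symmetric matrices. Let $\varphi(B)$ be the normalized traceless part of $B^2$. This is defined because three eigenvalues of equal nonzero modulus cannot sum to zero. The map $\varphi$ is equivariant and even. The antipodal map of $S^4$ has degree $-1$, so $\varphi$ has degree zero. It therefore extends to a continuous map $\bar\varphi$ from the unit ball to $S^4$.

Free actions of compact Lie groups are locally trivial [20]. So finitely many closed invariant sets $P_k\cong\mathrm{SO}(3)\times S_k$ cover $P'$. Suppose $\theta:P_1\cup\dots\cup P_{k-1}\to S^4$ is equivariant. Extend its restriction to $S_k$ to a map from $S_k$ into the ball. Compose with $\bar\varphi$, and extend over $P_k$ by equivariance. The result agrees with $\varphi\circ\theta$ on the overlap. Induction gives an equivariant map $P'\to S^4$, and its extension $P\to V_2$ is the last component.

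**Step 3: axes.** We use Maxwell's multipoles [17]. A nonzero real harmonic of degree $l$ restricts to a nonzero binary form of degree $2l$ on the conic $\{x\cdot x=0\}\cong S^2$. Its roots form an antipodally symmetric multiset of $2l$ unit vectors, which varies continuously and equivariantly.

Multiply the roots of each component of $T$ by the norm of that component, using zeros if it vanishes. Their union is $\mathcal U$, of size $6\cdot12+4=76$. ∎

### A.5 Absorbing edges: proof of Proposition 6

Give every node the tokens $(v,\epsilon)$, where $v\in\mathcal U$ and $\epsilon=\pm1$ is a pseudoscalar. For $v\ne0$, such a token defines cylindrical coordinates: heights $t_i$, radii $\rho_i$, and angles $\alpha_i$ up to a common constant. Put

$$I_{ij}=\big(t_i,\rho_i,t_j,\rho_j,\cos(\alpha_j-\alpha_i),\sin(\alpha_j-\alpha_i)\big).$$

Choose generic $P_1,\dots,P_4$, and $\Lambda$ with $\Lambda^\sigma\ge r+2$. At node $i$, append the five scalars

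$$|v|\sum_jA_{ij}\rho_i\rho_jP_c(I_{ij})\quad(c\le4),\qquad|v|\sum_jA_{ij}\Lambda^{t_j}.\tag{4}$$

The prefactors make them continuous. Let $\lambda_i$ be the power sums of the resulting tokens.

Suppose $A$ and $A'$ give the same $\lambda$ on the same nodes. Fix a token with $v\ne0$. Then (4) vanishes for $\Delta=A-A'$.

**Pairs off the axis.** For now, consider only nodes with $\rho_i>0$. Let $S$ be the set of values $I_{ij}$ with $\Delta_{ij}\ne0$. For fixed $i$, the map $j\mapsto I_{ij}$ is injective. Form the matrix with entry $\Delta_{ij}$ in row $i$ and column $I_{ij}\in S$, and let $R$ be its rank.

Each column also has an angle $\alpha_j-\alpha_i$ in the $\mathbb Q$-vector space $\mathbb R/2\pi\mathbb Q$. We claim that these angles span at most $R$ dimensions.

Consider the two matroids on $S$ given by columns and by angles. The matroid intersection theorem [18] gives a common independent set $J$ and a partition $S=S_1\sqcup S_2$ with

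$$|J|=\operatorname{rank}_{\rm angle}(S_1)+\operatorname{rank}_{\rm column}(S_2).$$

We may enlarge $S_1$ to contain every element whose angle lies in the span of the angles of $S_1$. The equality forces $J\cap S_2$ to be a column basis of $S_2$. Also, the set of pairs with $\Delta_{ij}\ne0$ and $I_{ij}\in S_2$ is symmetric.

Suppose this set is nonempty. Choose a $\mathbb Q$-linear functional $\ell$ equal to $1$ on the angles of $J$. Among the endpoints of these pairs, choose $i$ maximizing $\ell(\alpha_i)$. Row $i$ vanishes on $J\cap S_2$, since a nonzero entry would give an endpoint with a larger value. So it vanishes on all of $S_2$, contradicting the choice of $i$. Hence $S_2=\emptyset$, and the angle rank is $|J|\le R$.

Nonzero rows with different $(t_i,\rho_i)$ have disjoint supports, so at most $R$ such pairs occur. The coordinates of $S$ therefore generate a field of transcendence degree at most $3R$. But (4) gives $4R$ independent vanishing forms. Lemma 2 forces $R=0$, so $\Delta$ vanishes between nodes off the axis.

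**The remaining pairs.** Heights on the axis are $\sigma$-separated. If a nonzero row of $\Delta$ is supported on the axis, its highest term in $\sum_j\Delta_{ij}\Lambda^{t_j}$ exceeds all the others combined in absolute value. So every such row is zero. This applies first to the rows of nodes off the axis, and then, by symmetry, to all remaining rows. Thus $A=A'$. ∎

### A.6 Completeness: proof of Theorem 1

By Proposition 6 and factorization, we may append $\lambda_i$ to $z_i$ and discard $A$. The dimension of $E$ stays bounded.

Let $m\ge6$ bound the degrees occurring in $E$ and $Y$. A rotation has *high order* if its order exceeds $m$. A vector is *axial* about a line if all rotations about that line fix it. In degrees at most $m$, a vector fixed by a high-order rotation is axial.

Let $\mathcal X_{\rm ax}$ consist of the graphs with a high-order rotational symmetry. This set is closed, because the condition is equivalent to having a rotational symmetry with angle in $[\pi/(m+1),2\pi/(m+1)]$.

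#### A.6.1 Detecting high-order symmetry

Let $e_1,e_2,e_3$ be the standard basis. Under rotations about $e_3$, the space $E$ splits into a fixed subspace and complex lines. Denote their coordinates by $\zeta_k$ and their weights by $n_k\in\{1,\dots,m\}$. For each nonzero $v\in\mathcal U$ and each $k$, give node $i$ the tokens

$$|v|\,\zeta_k(F^{-1}z_i)\,(1,F,z_i),$$

where $F$ ranges over the frames with $Fe_3=v/|v|$ and $\zeta_k(F^{-1}z_i)$ real and positive.

There are at most $2n_k$ such frames. Each varies continuously while its weight is positive, so padding with zeros gives an attainable family. Let $M$ be its size per node and $\Xi$ its union. By Proposition 4, $D=(\Pi(\Xi),T)$ is readable.

A high-order rotation $g$ fixes $D$ if and only if it is a symmetry of the graph. One direction is equivariance. Conversely, if $g$ fixes $D$, then $T$ is axial, and all of $\mathcal U$ lies on the axis of $g$. The active tokens then list exactly the non-axial $z_i$. So $g$ permutes those $z_i$ and fixes the others.

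Consequently, $d(\mathcal G)=\operatorname{dist}(D,D(\mathcal X_{\rm ax}))$ is attainable and vanishes exactly on $\mathcal X_{\rm ax}$. By Lemma 1(2), it suffices to treat $\{d\ge d_0/2\}$ and $\{d\le d_0\}$ for small $d_0>0$, with bounds independent of $d_0$. If $\mathcal X_{\rm ax}$ is empty, only the first case is needed.

#### A.6.2 Away from high-order symmetry

Here the stabilizer $H$ of $D$ has order at most $h=\max(120,4m)$. Some token is active, since otherwise the whole graph would be axial.

For a node $i$ and an active token $t$, put $e(i,t)=F_t^{-1}(D,x_i,\xi_t)$. If $e(i,t)=e(i',t')$, then $F_{t'}F_t^{-1}$ lies in $H$ and maps $(x_i,\xi_t)$ to $(x_{i'},\xi_{t'})$. Equal active tokens belong to the same node. Hence, for fixed $i$, at most $hM$ tokens give the same point. Nodes in different $H$-orbits give disjoint sets of points.

Choose jointly generic $P_c,P'_c$ for $c\le C$. For each $(i,c)$, give token $t$ the score $w_t|P_c(e(i,t))|$, or zero if it is inactive. Let $w'_t$ be the positive part of its score minus the $(hM+1)$st largest score, padding the list with zeros if necessary. Give node $i$ the slots

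$$w'_t\big(1,F_t,P'_c(e(i,t))\big).$$

At most $hM$ of these are active for each $c$. They form a continuous equivariant function of $(D,x_i)$, so they are attainable.

Fix a graph. Let $\mathbb K$ be generated by the $z_i$, the tokens of $\Xi$, and $T$. Its transcendence degree is at most $aN$, where $a$ is bounded independently of $C$. Suppose no active slot is clear for $Z=\{z_1,\dots,z_N\}$. Then each $(i,c)$ falls into one of three cases.

- Some $w'_t>0$. Then $P'_c(e(i,t))\in\mathbb K$.
- All scores vanish. Then $P_c(e(i,t))=0$ for an active $t$.
- More than $hM$ tokens tie at a positive maximum. Then $w_tP_c(e(i,t))\pm w_{t'}P_c(e(i,t'))=0$ at two distinct points.

Each case gives a nonzero form with value in $\mathbb K$. Choose at least $N/h$ nodes in different orbits. Their forms involve disjoint sets of values, so Lemma 2 gives $CN/h\le aN$. For $C>ah$ this is a contradiction.

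By Lemma 4(2), $\Pi(Z)$ is readable. Since $(\Pi(Z),x_i)$ determines $f_i$, the target is attainable on this set.

#### A.6.3 Near high-order symmetry

**Separating the axis.** On $\mathcal X_{\rm ax}$, the matrix $\sum_{v\in\mathcal U}vv^\top$ has rank one, and its top unit eigenvector $\pm u$ spans the symmetry axis. A node off this axis is rotated onto another node, so its distance from the axis is at least $\sigma/2$. For a node on the axis, both $z_i$ and $f_i$ are axial.

For small $d_0$, the top eigenline remains well defined on $\{d\le d_0\}$. The nodes split into a group $I_0$ within $\sigma/8$ of this line and a group $I_1$ beyond $\sigma/4$. This split is locally constant.

For $i\in I_0$, let $z'_i$ be the average of $z_i$ over rotations about $u$. For $i\in I_1$, let $z'_i=z_i$. The positions remain distinct. Extend $f$ equivariantly to $E^N$, and let $f'_i=f_i(z')$, averaged in the same way when $i\in I_0$. As $d_0\to0$, the uniform distance between $f'$ and $f$ on this set tends to zero. So it suffices to attain $f'$.

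By Lemma 1(2), graphs with an empty group can be treated separately. The data of an empty group are trivially readable. For $k=0,1$, define the following, padding with zeros:

$$Z_k=\{(1,z'_i):i\in I_k\},\qquad Z_k^*=\{(1,z'_i,f'_i):i\in I_k\},\qquad D_k=(uu^\top,\Pi(Z_k)).$$

**Slots.** A node of $I_1$ has four frames with $Fe_3=\pm u$ and with $Fe_1$ pointing from the axis to the node. By Proposition 4, $D_1$ is readable. We can therefore give each such frame $C$ slots of weight one, with generic shifts $P_c(F^{-1}(D_1,z_i))$.

A node of $I_0$ uses the four classes of frames with $Fe_3=\pm u$, modulo rotation about the axis. A class is stored as $(Fe_3,\det F)$, and receives $C$ generic shifts $P_c(F^{-1}z'_i)$. These slots only encode axial vectors, so their codes do not depend on the representative $F$. We project their decoder onto the vectors axial about $e_3$. This does not increase its error, and it makes the estimate independent of the representative as well. Lemma 4 thus applies to these slots.

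**Claim.** *If $C>2a$, where now $a=2+\dim E+\dim Y$, then more than half of the slots of each nonempty group $I_k$ are clear for both $Z_k$ and $Z_k^*$.*

Let $\mathbb K_k$ be generated by $u$ and by $z'_i,f'_i$ for $i\in I_k$. A shift outside $\mathbb K_k$ is clear for both multisets.

For $k=0$, the transcendence degree is at most $a|I_0|$. In each frame class, the $|I_0|$ evaluation points are distinct. Lemma 2 gives the claim.

For $k=1$, the stabilizer $H$ of $D_1$ acts freely on the $4|I_1|$ node–frame pairs. Two pairs have the same evaluation point exactly when they lie in the same orbit. So there are $n_0=4|I_1|/|H|$ evaluation points, all of equal multiplicity.

The rotations about $u$ in $H$ form a finite subgroup $H_0$ of index at most four. They fix each $z'_i$ with $i\in I_0$, so they are symmetries of $z'$ and preserve $Z_1^*$. They have $|I_1|/|H_0|\le n_0$ orbits on $I_1$, and their entries are algebraic over $u$. Thus $\operatorname{trdeg}\mathbb K_1\le an_0$, and Lemma 2 proves the claim.

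In particular, $D_0$ is readable by Lemma 4(2).

**Reading the answers.** Fix $k$ and a rational mesh $\delta$. By the claim and compactness, there is $\eta>0$ such that, on every graph, more than half of the slots of $I_k$ have margin at least $\eta$ for $Z_k^*$. Let $(q_b,\omega_b)$ be the corresponding code of slot $b$. It cannot be summed directly, because the nodes do not yet know $f'$. By factorization, however, it equals $J(D_k,D_{1-k},b)$ for a continuous invariant map $J$.

Take a much finer rational mesh $\delta'$. Again there is $\eta'>0$ such that more than half of the slots have margin at least $\eta'$ for $Z_k$. Each slot computes this second code $(q'_b,\omega'_b)$, which gives it an estimate $\hat D_k(b)$. Since $D_{1-k}$ is readable, the slot can append

$$(\tilde q_b,\tilde\omega_b)=J(\hat D_k(b),D_{1-k},b).$$

Whenever $\omega'_b>0$, this pair is as close to $(q_b,\omega_b)$ as we wish, provided $\delta'$ is small.

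Now use the trust $\omega'_b(\tilde\omega_b-\tfrac12)_+$ and the estimate $F_b\operatorname{dec}(\theta_b,\tilde q_b)$. The two majorities intersect, so some trust is positive. Positive trust implies $\omega_b>0$, so the estimate is close to $\Pi(Z_k^*)$ by Lemma 3 and the continuity of $\operatorname{dec}$. Choosing first $\delta$ and then $\delta'$ makes the error arbitrarily small.

By Lemma 4(1), $\Pi(Z_k^*)$ is readable. Together with $z'_i$, it determines $f'_i$ for $i\in I_k$. Hence $f'$ is attainable. Every construction above was used a bounded number of times, which proves Theorem 1. ∎

### A.7 Exact expansion: proof of Theorem 2

By compactness, a sufficiently accurate network for $\lambda$ still determines $A$. We may thus discard $A$, and $\mathrm O(3)\times\mathrm S_N$ acts freely on the resulting domain. Put $p=\dim E$, $C=16p$ and $n=CN$. Write $b=(j,c)$ for the $n$ indices in (2).

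**Frames and labels.** We seek a matrix $B_b$ of three vectors and an invariant label $\ell_b$ for each $b$. At a point with trivial stabilizer, equivariant polynomials take every value. Indeed, continuous equivariant maps do, and equivariant polynomials are dense among them. By compactness, finitely many such polynomials span all $10n$ values at every graph.

Take a linear combination whose coefficients are algebraically independent over the field $\mathbb K_0$ of definition of these polynomials. By the argument of Lemma 2, the $10n$ values at any graph have transcendence degree at least $10n-pN$ over $\mathbb K_0(z)$. Each singular $B_b$ and each repetition of a label lowers this degree by at least one.

Hence, by compactness, there is $\kappa>0$ such that on every graph all but $2pN$ indices are *good*:

$$|\det B_b|>2\kappa,\qquad|\ell_b-\ell_{b'}|>2\kappa\quad\text{for all }b'\ne b.$$

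This property survives small uniform perturbations. By Theorem 1, we may assume that $B_b$ and $\ell_b$ are computed by a bounded network with polynomial layers. Let $\mathbb K_1$ be generated by its coefficients. Define

$$\omega_b=\min\big(1,(|\det B_b|/\kappa-1)_+\big),\qquad q_b=\sum_j\phi(\ell_b,F_b^{-1}z_j),$$

where $F_b$ orthonormalizes $B_b$. The second formula is needed only where $|\det B_b|\ge\kappa$, so it is one more layer. It remains to choose $\phi\in C(\Omega)$, where $\Omega$ is a compact box containing all its arguments.

**A dense open condition.** Write $S_\phi\Phi$ for the right side of (2). For a target with $\|f\|_\infty=1$, let $O_f$ be the set of $\phi$ for which some continuous $\Phi$ satisfies

$$\|\Phi\|_\infty\le1/n,\qquad\|f-S_\phi\Phi\|_\infty<1/2.$$

This set is open. We show that it is dense.

Take a small rational $\delta<\kappa$. Cut the label axis into intervals $L_a$ shorter than $\delta$, and assign a shift $\theta_a$ to each. Choose the cut points and shifts algebraically independent over $\mathbb K_1$. This divides $\Omega$ into boxes, each the product of some $L_a$ with a cube of the grid $\theta_a\mathbf 1+\delta\mathbb Z^p$.

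Suppose an argument $(\ell_b,F_b^{-1}z_j)$ of a good index lies on a cut or a grid face. Then one of the chosen parameters is algebraic over $\mathbb K_1(z)$. Different good indices involve different parameters, so at most $pN$ good indices are affected. By compactness, there is $\eta>0$ such that every graph has at least $n-3pN$ *valid* indices. These have $\omega_b=1$, and all their arguments lie at least $\eta$ inside their boxes.

As $\delta\to0$, any given function on $\Omega$ is approximated by a continuous $\phi$ that is constant on each shrunken box, with values linearly independent over $\mathbb Q$. For a valid index, $q_b$ then determines the multiset $\hat Z(q_b)$ of centers of the occupied cubes.

Write $f_i=g(\Pi(Z),x_i)$, with $g$ continuous, equivariant and $|g|\le1$. At the finitely many valid values of $q$, set

$$\Phi(q,y)=g(\Pi(\hat Z(q)),y)/n.$$

Interpolate linearly in $q$, and extend constantly beyond the extreme values. Each valid index contributes $(f_i+o(1))/n$, and every other index contributes at most $1/n$ in norm. The error is at most $6pN/n+o(1)=3/8+o(1)$. Thus $O_f$ is dense.

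**Iteration.** Take a countable dense set of unit targets for each of the countably many representations $Y$. By Baire's theorem, one $\phi$ lies in all the corresponding sets $O_f$. Every target $f$ then admits $\Phi$ with

$$\|\Phi\|_\infty\le\|f\|_\infty/n,\qquad\|f-S_\phi\Phi\|_\infty\le\tfrac34\|f\|_\infty.$$

Apply this repeatedly to the remainder, and sum the resulting uniformly convergent series. This gives (2).

For graph-level targets, $g$ and $\Phi$ need no second argument. Include the corresponding dense open sets in the same Baire intersection. ∎

### A.8 The two obstructions: proof of Proposition 3

Fix an asymmetric centered point cloud. We build graphs $\mathcal G(\alpha,\beta)$ indexed by unit vectors $\alpha,\beta\in\mathbb R^k$.

In setting 1, split the nodes into two halves with no edges between them. Let $\alpha$ and $\beta$ give small displacements of the two halves, keeping their centroids and four non-coplanar nodes fixed. We can take $k=3\lfloor N/2\rfloor-15$.

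In setting 2, split the pairs of nodes into two halves, and let $\alpha$ and $\beta$ give their edge features after rescaling. We can take $k=\lfloor N(N-1)/4\rfloor$.

In each setting, the graphs are asymmetric and pairwise non-isomorphic. So $\langle\alpha,\beta\rangle$ defines a continuous invariant target on their orbits.

For a network of width $W$ and depth $L$, define its *transcript* as follows. In setting 1, record each half's contribution to every pooled sum, which gives at most $2WL$ numbers. In setting 2, record each half's contribution to every node's message sum, which gives at most $2NWL$ numbers.

If the transcript has fewer than $k$ entries, the Borsuk–Ulam theorem gives $\alpha$ such that $\mathcal G(\alpha,\alpha)$ and $\mathcal G(-\alpha,-\alpha)$ have the same transcript. By induction over layers, $\mathcal G(\alpha,-\alpha)$ has this transcript too. The states on $\mathcal G(\alpha,-\alpha)$ and $\mathcal G(\alpha,\alpha)$ then agree on the first half in setting 1, and everywhere in setting 2. The two targets are $-1$ and $1$, so the error is at least $1$. ∎
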